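\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\relu}{\mathtt{ReLU}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{One Layer at a Time: A Short Proof that\\
Functional Lagrangians are Sound and Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a neural network has random weights or noisy inputs, its desired behaviour is a
property of its output distribution. Berrada et al.\ (2021) certify such properties
with a bound built from one function per layer. Their main theorem states that the bound
is always valid, and that it can be made exact when the specification is an expectation.
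They obtain it by dualizing an infinite-dimensional program over the distributions of
the activations. We prove both parts with a single chain of inequalities, one per layer.
The argument uses only the law of total expectation and the fact that expectation
respects order and additive constants. It covers nonlinear specifications and arbitrary
sets of input distributions, and needs neither densities nor bounded activations.
\end{abstract}

\section{Introduction}

Verifying a neural network amounts to bounding the worst value that a specification takes
over a set of inputs. Lagrangian relaxation splits this task into one small problem per
layer \citep{dvijotham}. \citet{berrada} extended the approach to stochastic networks and
uncertain inputs by letting each multiplier be a function of the activations. Their
Theorem~1 says that the resulting bound is \emph{sound} for all multipliers, and
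\emph{tight} for one explicit choice when the specification is an expected value.

The original proof treats the distributions of the activations as decision variables,
dualizes the constraints that link them, regroups the Lagrangian, and maximizes it over
each hidden distribution using Dirac measures. A further computation gives tightness.

None of this optimization is needed. Each term of the bound is a supremum, so it comes
with an inequality for free. For a hidden layer, that inequality lets us replace the mean
of one multiplier by the mean of the previous one, at an additive cost. Walking from the
output to the input, we pay exactly the terms of the bound. This step is the classical
drift inequality of stochastic control and is not our invention (see
Section~\ref{sec:related}). Our contributions are:
\begin{itemize}
\item We prove the whole of Theorem~1 of \citet{berrada} from this one step. Soundness is
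a chain of inequalities and tightness is its equality case (Section~\ref{sec:framework}).
\item We never split the expectation of a sum of two functions or cancel one expectation
against another, as both the original proof and the standard telescoping argument do.
As a by-product, the same chain works for multipliers that are not even measurable, where
the telescoping identity is false (Appendix~\ref{app:arbitrary}).
\end{itemize}

\section{Probabilistic Specifications}

\subsection{Notation}

A network $\phi$ with $K\ge1$ layers has activations in nonempty measurable spaces
$\X_0,\dots,\X_K$. For $0\le k<K$, a Markov kernel $\pi_k$ sends $x\in\X_k$ to a
distribution $\pi_k(x)$ on $\X_{k+1}$. We abbreviate
\[
p[f]=\mathbb{E}_{x\sim p}[f(x)],\qquad (\pi_kf)(x)=\mathbb{E}_{y\sim\pi_k(x)}[f(y)].
\]
The layers use independent randomness. An input distribution $p_0$ therefore determines
distributions $p_1,\dots,p_K$ by $p_{k+1}(A)=p_k[\pi_k\mathbf{1}_A]$, and
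$\phi(p_0)=p_K$.

The only result we quote is the law of total expectation,
\begin{equation}\label{eq:tower}
p_{k+1}[f]=p_k[\pi_kf].
\end{equation}
Precisely: if $f$ is measurable and the left side exists in $(-\infty,+\infty]$, then
$\pi_kf$ is defined $p_k$-almost everywhere and measurable, and the right side exists and
has the same value. This is Tonelli's theorem for kernels \citep[Chapter~14]{klenke},
applied to the positive and negative parts of $f$.

\subsection{Problem Formulation}

\begin{definition}[\citealp{berrada}]
Let $\Pcal_0$ be a nonempty set of distributions on $\X_0$, and let $\psi$ be a real-valued
functional of the output distribution. The specification \emph{holds} if
\[
\OPT:=\sup_{p_0\in\Pcal_0}\psi(\phi(p_0))\le0.
\]
\end{definition}

No linearity, convexity or continuity is asked of $\psi$ or $\Pcal_0$. We write suprema
where \citet{berrada} write maxima, since attainment plays no role.

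\section{Soundness and Tightness of the Functional Lagrangian}\label{sec:framework}

\paragraph{Functional Lagrangian Dual.}
Let $\Pcal_K\supseteq\phi(\Pcal_0)$ be any set of distributions on which $\psi$ is defined.
This includes both choices made by \citet{berrada}: $\phi(\Pcal_0)$ in their main text,
and all distributions on $\X_K$ in their appendix. For multipliers
$\lambda_k:\X_k\to\R$, $1\le k\le K$, their bound is $g(\lambda)=m_0+m_1+\dots+m_K$, where
\begin{equation}\label{eq:dual}
\begin{aligned}
m_0&=\sup_{p_0\in\Pcal_0}p_0[\pi_0\lambda_1],\\
m_k&=\sup_{x\in\X_k}\big((\pi_k\lambda_{k+1})(x)-\lambda_k(x)\big)\qquad(1\le k<K),\\
m_K&=\sup_{p\in\Pcal_K}\big(\psi(p)-p[\lambda_K]\big).
\end{aligned}
\end{equation}

\paragraph{Assumptions.}
We assume only that the formulas make sense: the expectations written in
\eqref{eq:dual} and in the theorem below are finite integrals of measurable functions
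(almost everywhere, for the inner expectation in $m_0$). Thus
$m_k\in(-\infty,+\infty]$ for every $k$. Appendix~\ref{app:arbitrary} shows that
soundness does not depend even on this convention. \citet{berrada} also require each
$\X_k$ to be a bounded box, which we do not need.

\paragraph{Main Result.}
We can now state the theorem and give its complete proof.

\begin{theorem}[\citealp{berrada}, Theorem~1]\label{thm:main}
Every choice of multipliers satisfies $g(\lambda)\ge\OPT$, so $g(\lambda)\le0$ certifies
the specification. If moreover $\psi(p)=p[c]$ for a function $c$, then
$g(\lambda^\star)=\OPT$ for
\[
\lambda^\star_K=c,\qquad \lambda^\star_k=\pi_k\lambda^\star_{k+1}\quad(k=K-1,\dots,1).
\]
\end{theorem}

\begin{proof}
We may assume that $m_1,\dots,m_K$ are finite, as otherwise $g(\lambda)=+\infty$. Fix
$p_0\in\Pcal_0$. For $1\le k<K$, the definition of $m_k$ gives
$\pi_k\lambda_{k+1}\le\lambda_k+m_k$, which \eqref{eq:tower} turns into
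$p_{k+1}[\lambda_{k+1}]\le p_k[\lambda_k]+m_k$. Starting from the definition of $m_K$, we
obtain
\begin{equation}\label{eq:chain}
\psi(p_K)\;\le\;p_K[\lambda_K]+m_K\;\le\;p_{K-1}[\lambda_{K-1}]+m_{K-1}+m_K
\;\le\;\cdots\;\le\;p_1[\lambda_1]+\sum_{k=1}^Km_k.
\end{equation}
(These expectations exist in $(-\infty,+\infty]$: the first because $p_K\in\Pcal_K$, and
each later one in turn because $\lambda_k\ge\pi_k\lambda_{k+1}-m_k$.) Since
$p_1[\lambda_1]=p_0[\pi_0\lambda_1]$, taking the supremum over $p_0$ gives
$\OPT\le g(\lambda)$.

For $\lambda^\star$, the differences that define $m_1,\dots,m_K$ are identically zero.
Every step of \eqref{eq:chain} is then an equality, and the same supremum gives
$\OPT=g(\lambda^\star)$.
\end{proof}

\paragraph{Example.}
Let $\Pcal_0$ consist of all distributions of an input $X_0\in[0,1]$. The first layer adds
a fair random sign, giving $X_1\in[-1,2]$, and the second returns $X_2=\relu(X_1)$. We wish
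to bound $\mathbb{E}[X_2]$. With $\lambda_2(x)=x$ and $\lambda_1(x)=2x/3$, we have $m_2=0$
and $m_1=m_0=2/3$, and the proof reads
\[
\mathbb{E}[X_2]=\mathbb{E}[\relu(X_1)]\le\tfrac23\,\mathbb{E}[X_1]+\tfrac23
=\tfrac23\,\mathbb{E}[X_0]+\tfrac23\le\tfrac43 .
\]
The loss comes from replacing $\relu$ by its chord. With $\lambda^\star_1=\relu$ nothing is
replaced: $(\pi_0\lambda_1^\star)(x)=(x+1)/2$, and $g(\lambda^\star)=1=\OPT$.

\section{Related Work}\label{sec:related}

\paragraph{Lagrangian Duality.}
The bound $g$, the multipliers $\lambda^\star$ and Theorem~\ref{thm:main} are all due to
\citet{berrada}, building on the linear multipliers of \citet{dvijotham}. Their Appendix~B
is the only published proof of the full statement that we know of. For deterministic
networks, the link between dual bounds and dynamic programming is explained by
\citet{liu}.

\paragraph{Telescoping Identities.}
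The shortest alternative we know adapts the decomposition of a value into Bellman
residuals, which is standard in reinforcement learning \citep{jiang,foster} and closely
related to the penalties of \citet{brown}. One first establishes
\begin{equation}\label{eq:telescope}
\psi(p_K)=p_0[\pi_0\lambda_1]+\sum_{k=1}^{K-1}p_k[\pi_k\lambda_{k+1}-\lambda_k]
+\big(\psi(p_K)-p_K[\lambda_K]\big),
\end{equation}
and then bounds each term by its supremum. This also avoids optimizing over hidden
distributions, although the right side is still the regrouped Lagrangian, evaluated at a
feasible point. Checking \eqref{eq:telescope} means splitting each middle term and
cancelling the numbers $p_k[\lambda_k]$. For $1<k<K$ these numbers do not occur in
\eqref{eq:dual}, so for unbounded multipliers one must first prove that they are finite.
The chain \eqref{eq:chain} skips the identity, and with it both the cancellation and the
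finiteness step. Table~\ref{tab:steps} compares the three arguments.

\begin{table}[ht]
\centering\small
\caption{Steps used to prove Theorem~\ref{thm:main}.}\label{tab:steps}
\begin{tabular}{lccc}
\toprule
Step & Original & Telescoping & Here\\
\midrule
Constrained reformulation and weak duality & \checkmark & & \\
Maximization over hidden distributions & \checkmark & & \\
Separate unrolling of $\lambda^\star$ for tightness & \checkmark & & \\
Splitting, regrouping and cancelling expectations & \checkmark & \checkmark & \\
Finiteness of every $p_k[\lambda_k]$ & implicit & \checkmark & \\
Total expectation and monotonicity & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dynamic Programming and Drift Conditions.}
Passing an additive error through a monotone operator underlies the classical error bounds
of dynamic programming \citep{macqueen,porteus}. Inequalities of the form
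$\pi_k\lambda_{k+1}\le\lambda_k+m_k$ are also the drift conditions of finite-time
stochastic verification \citep{kushner,steinhardt}; \citet{mazouz} use a recent version
with one function and one constant per time step. We borrow our single step from this
tradition. The closest use for neural networks is by \citet{adams}, who express the
expected output of a Bayesian network through the recursion defining $\lambda^\star$ and
propagate relaxations of it backwards. They treat expectation specifications over sets of
input points, whereas Theorem~\ref{thm:main} also concerns nonlinear $\psi$ and sets of
input distributions.

\section{Conclusion}

The functional Lagrangian bound is sound because its terms are the costs of moving an
expectation back through the network, one layer at a time. It is tight at $\lambda^\star$
because every move is then exact.

\textbf{Limitations.}
The theorem and the drift inequality are both known; what we offer is a shorter route from
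one to the other. For bounded measurable multipliers the telescoping argument is already
brief, and our saving over it is modest. The proof does not make $g(\lambda^\star)$ any
easier to compute.

\begin{thebibliography}{99}
\small

\bibitem[Adams et~al.(2023)]{adams}
S.~Adams, A.~Patan\`e, M.~Lahijanian, and L.~Laurenti.
BNN-DP: Robustness certification of Bayesian neural networks via dynamic programming.
\emph{ICML}, 2023. arXiv:2306.10742.

\bibitem[Berrada et~al.(2021)]{berrada}
L.~Berrada, S.~Dathathri, K.~Dvijotham, R.~Stanforth, R.~Bunel, J.~Uesato, S.~Gowal, and
M.~P. Kumar. Make sure you're unsure: A framework for verifying probabilistic
specifications. \emph{NeurIPS}, 2021. arXiv:2102.09479.

\bibitem[Brown et~al.(2010)]{brown}
D.~B. Brown, J.~E. Smith, and P.~Sun.
Information relaxations and duality in stochastic dynamic programs.
\emph{Operations Research}, 58(4), 2010.

\bibitem[Dvijotham et~al.(2018)]{dvijotham}
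K.~Dvijotham, R.~Stanforth, S.~Gowal, T.~Mann, and P.~Kohli.
A dual approach to scalable verification of deep networks. \emph{UAI}, 2018.

\bibitem[Foster and Rakhlin(2023)]{foster}
D.~J. Foster and A.~Rakhlin.
Foundations of reinforcement learning and interactive decision making.
arXiv:2312.16730, 2023.

\bibitem[Jiang et~al.(2017)]{jiang}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire.
Contextual decision processes with low Bellman rank are PAC-learnable.
\emph{ICML}, 2017. arXiv:1610.09512.

\bibitem[Klenke(2014)]{klenke}
A.~Klenke. \emph{Probability Theory: A Comprehensive Course}. Springer, 2nd edition, 2014.

\bibitem[Kushner(1967)]{kushner}
H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[Liu et~al.(2019)]{liu}
C.~Liu, T.~Arnon, C.~Lazarus, C.~Strong, C.~Barrett, and M.~J. Kochenderfer.
Algorithms for verifying deep neural networks. arXiv:1903.06758, 2019.

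\bibitem[MacQueen(1966)]{macqueen}
J.~B. MacQueen. A modified dynamic programming method for Markovian decision problems.
\emph{Journal of Mathematical Analysis and Applications}, 14:38--43, 1966.

\bibitem[Mazouz et~al.(2026)]{mazouz}
R.~Mazouz, L.~Laurenti, and M.~Lahijanian.
Stochastic barrier certificates in the presence of dynamic obstacles.
arXiv:2604.20208, 2026.

\bibitem[Porteus(1971)]{porteus}
E.~L. Porteus. Some bounds for discounted sequential decision processes.
\emph{Management Science}, 18(1), 1971.

\bibitem[Steinhardt and Tedrake(2012)]{steinhardt}
J.~Steinhardt and R.~Tedrake.
Finite-time regional verification of stochastic non-linear systems.
\emph{International Journal of Robotics Research}, 31(7), 2012.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw}
A.~W. van~der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

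\appendix

\section{Soundness for Arbitrary Multipliers}\label{app:arbitrary}

\citet{berrada} state soundness for all functions $\lambda_k:\X_k\to\R$, and for some of
these the integrals in \eqref{eq:dual} are infinite or undefined. This appendix, which the
proof above does not use, gives $g$ a value in those cases and checks that the same chain
applies.

We use the inner expectation \citep[Section~1.2]{vdvw}. Call $h$ a \emph{minorant} of an
extended-real-valued function $f$ if $h\le f$ and $h$ is measurable and bounded above; the
value $-\infty$ is allowed. Redefine $p[f]$ as the supremum of $\int h\,dp$ over all
minorants. This equals $\int f\,dp$ whenever that integral exists: it is never larger, and
if $\int f\,dp>-\infty$ then monotone convergence applies to the minorants $\min(f,n)$.
Define $\pi_kf$ and $m_k$ accordingly, and set $g(\lambda)=+\infty$ if some $m_k=+\infty$.
Values of $g$ that were already defined, including $g(\lambda^\star)$, are unchanged.

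\begin{proposition}
With these definitions, $g(\lambda)\ge\OPT$ for every
$\lambda\in\R^{\X_1}\times\dots\times\R^{\X_K}$.
\end{proposition}

\begin{proof}
The chain needs two rules.
\begin{enumerate}
\item If $f\le f'+a$ with $a\in\R$, then $p[f]\le p[f']+a$. Indeed, if $h$ is a minorant of
$f$, then $h-a$ is a minorant of $f'$.
\item $p_{k+1}[f]\le p_k[\pi_kf]$. Indeed, if $h$ is a minorant of $f$, then $\pi_kh$ is a
minorant of $\pi_kf$, and $\int h\,dp_{k+1}=\int\pi_kh\,dp_k$ by \eqref{eq:tower} applied
to $-h$.
\end{enumerate}
We may assume that no $m_k$ is $+\infty$. Take real numbers $a_k\ge m_k$ for $0\le k\le K$.
The two rules give \eqref{eq:chain} with $a_k$ in place of $m_k$, and also
$p_1[\lambda_1]\le p_0[\pi_0\lambda_1]\le a_0$. Hence $\OPT\le a_0+\dots+a_K$, and we let
each $a_k$ decrease to $m_k$.
\end{proof}

\paragraph{Failure of the Telescoping Identity.}
Take two identity layers on $[0,1]$, let $\Pcal_0$ contain only the uniform distribution,
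and let $\psi=0$. Choose $\lambda_2=0$ and $\lambda_1=\mathbf{1}_B$, where $B$ has inner
measure $0$ and outer measure $1$ (a Bernstein set, for instance). Then $m_0=m_1=m_2=0$, so
$g(\lambda)=\OPT=0$. The left side of \eqref{eq:telescope} is $0$, but its right side is
$p_0[\mathbf{1}_B]+p_1[-\mathbf{1}_B]=-1$. In this generality \eqref{eq:telescope} therefore
fails even as an upper bound, while \eqref{eq:chain} still holds.

\end{document}
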